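# Smoothed Analysis of Local Column Generation for Discounted Markov Decision Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal value of a discounted Markov Decision Problem at one state can be enclosed between two linear programs whose states are generated one at a time. We analyze this method when the stage costs are independent random variables with bounded densities. The transitions are arbitrary, with at most $c$ controls per state and $d$ successors per control. With high probability, the column generation algorithm of Heinz et al. reaches accuracy $\varepsilon$ with a number of states that is polynomial in the number needed to evaluate a single $\varepsilon$-optimal policy. The degree depends on $c$, $d$, and the discount factor $\alpha$. The polynomial depends neither on the size of the state space nor on $\varepsilon$, which may be zero. Hence the algorithm is polynomially competitive with every method that returns guaranteed bounds. Without randomness in the costs, no such method has either property. For a second pricing rule and $d\ge2$, the expected number of states is $O(\varepsilon^{-\log d/\log(1/\alpha)})$ for a fixed density bound. This order is optimal, and $c$ no longer appears in the exponent.

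## 1 Introduction

When an online optimization problem is modeled as a discounted Markov Decision Problem (MDP), the state space is usually far too large to enumerate. Heinz, Kaibel, Peinhardt, Rambau, and Tuchscherer [7] showed that one can nevertheless compare a policy with the optimum. Two linear programs on a subset of the states bound the optimal value at a given state from both sides, and column generation enlarges the subset until the bounds are $\varepsilon$ apart. With at most $c$ controls per state and $d$ successors per control, some subset of $O(\varepsilon^{-\log(cd)/\log(1/\alpha)})$ states suffices, and there are instances that need this many. In the experiments of [7, 8] the algorithm stopped much earlier. The authors credit the guidance by reduced costs, but their theorem does not use it.

This paper offers an explanation in the spirit of smoothed analysis [17]. An adversary chooses the states, the transition probabilities, and for each stage cost a distribution with density at most $\phi$. The costs are then drawn independently. The algorithm knows nothing about the distributions, and its bounds are valid for every outcome. We ask only how many states it generates. Throughout, $c$, $d$, and $\alpha$ are fixed.

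We make two contributions. The first concerns the algorithm of [7] without any modification. Let $N_\varepsilon$ be the number of states needed to evaluate one $\varepsilon$-optimal policy to accuracy $\varepsilon$, if the most convenient such policy is supplied for free. With high probability, the algorithm finds an $\varepsilon$-optimal policy and proves its quality with a number of states polynomial in $N_\varepsilon$ and $\phi$. This holds for all $\varepsilon\ge0$ at once. It also follows that the loss of any suboptimal policy can be certified up to a constant factor at a price polynomial in that of evaluating the policy alone. For arbitrary costs nothing of this kind is possible, even when $N_\varepsilon=1$.

The second contribution is a sharp smoothed version of the bound in [7]. For a different pricing rule and $d\geq 2$, the expected number of states is
$$O\big(\varepsilon^{-\log d/\log(1/\alpha)}\;\phi^{\,\log c/\log(1/\alpha)+\zeta}\big)\qquad\text{for every }\zeta>0 .$$
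For $\varepsilon\le1/\phi$ and large $\phi$, a lower bound matches this up to $\zeta$. Thus the choice between controls has to be paid for only down to the scale of the noise.

The closest earlier bounds are those for optimistic planning [4], which on trees selects states essentially as [7] does, and for the sampling algorithm of [5]. They are expressed through the number of near-optimal nodes of the given instance, and the active paths of Section 5 are modeled on these nodes. That number can be as large as the whole tree, and it is not controlled by the size of an optimal solution. Heuristic search [6] and partial exploration [11] share the goal of visiting few states. Search in trees with identically distributed random costs goes back to [9]. Sampling methods [10, 5, 3] give bounds that may be wrong with small probability; the noise studied in [3] is in the transitions.

Our perturbation model is that of Beier and Vöcking [2]. Comparing a random cost with a threshold determined by the other costs is the idea of the isolation lemma [14, 2], and Röglin and Teng [16] apply it to several gaps at once. Li et al. [12] perturb rewards to separate the best control from the second best, and smoothed analyses of deterministic games are given in [1, 13]. These results depend on the size of the whole instance. Our main task is to remove this dependence, although the states that matter are themselves selected by the noise.

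Section 2 fixes the notation. Section 3 proves the main theorem, and Section 4 derives its consequences. The second pricing rule is analyzed in Section 5. Section 6 contains the lower bounds.

## 2 Preliminaries

An MDP has a finite set $S$ of *states* and a non-empty set $U(i)$ of *controls* for each $i\in S$. It has *transition probabilities* $p_{ij}(u)$, *expected stage costs* $g(i,u)\in[0,G]$, and a *discount factor* $0<\alpha<1$. We assume that $|U(i)|\le c$ and that every *pair* $a=(i,u)$ has at most $d$ successors, where $c\ge2$ and $d\ge1$. We put
$$C:=\frac G{1-\alpha},\qquad \beta_c:=\frac{\log c}{\log(1/\alpha)},\qquad \beta_d:=\frac{\log d}{\log(1/\alpha)},\qquad \beta:=\beta_c+\beta_d .$$
Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $c$, $d$, $\alpha$, and on $\zeta$ where it occurs. The standard facts below can be found in [15].

A *policy* $\nu$ selects one control per state. Its value function is $J_\nu$, and $J^*$ is the optimal value function. Both take values in $[0,C]$. Let $\mu^*$ be the optimal policy obtained by breaking ties in a fixed order. Define
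$$Q^*(i,u):=g(i,u)+\alpha\sum_jp_{ij}(u)J^*(j),\qquad \Delta(i,u):=Q^*(i,u)-J^*(i)\ge0 .$$
The *margin* of a state is $\gamma(i):=\min_{u\ne\mu^*(i)}\Delta(i,u)$, which is infinite if there is only one control.

We write $\mathbb E^i_\nu$ for the expectation over the trajectory $j_0=i,j_1,\dots$ under $\nu$. The superscript is omitted when $i$ is the given initial state $i_0$. We have
$$J_\nu(i)-J^*(i)=\mathbb E^i_\nu\sum_{t\ge0}\alpha^t\Delta(j_t,\nu(j_t)).\tag{1}$$
For $K\subset S$, let $\tau_K$ be the first stage at which the trajectory is outside $K$. The *exit mass* of $K$ is $e_\nu(K):=\mathbb E_\nu[\alpha^{\tau_K}]$. By $S(K,m)$ we denote the set of states reachable from $K$ in at most $m$ transitions under any controls. Its size is at most $|K|(cd)^{m+1}$.

For a set $\hat S\ni i_0$, the lower bound $\underline J_{\hat S}$ of [7] is the value of
$$\max\Big\{J(i_0)\;\Big|\;J(i)\le g(i,u)+\alpha\sum_{j\in\hat S}p_{ij}(u)J(j)\ \ \forall i\in\hat S\ \forall u\in U(i)\Big\}.\tag{$\mathrm L_{\hat S}$}$$
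This is the optimal value at $i_0$ when all states outside $\hat S$ are made absorbing with stage cost $0$. With stage cost $G$ instead, one obtains the upper bound $\overline J_{\hat S}$. We call $\overline J_{\hat S}-\underline J_{\hat S}$ the *gap* of $\hat S$.

A basic optimal solution of the dual of $(\mathrm L_{\hat S})$ consists of the discounted state–control frequencies of a policy $\mu$ that minimizes the expected discounted cost before stage $\tau_{\hat S}$. We call $\mu$ the *optimistic policy* and extend it arbitrarily outside $\hat S$. The *reduced profit* of a state $j\notin\hat S$ is
$$r(j)=\mathbb E_\mu\big[\alpha^{\tau_{\hat S}};\ j_{\tau_{\hat S}}=j\big],\qquad\text{and we put}\quad R:=\sum_{j\notin\hat S}r(j)=e_\mu(\hat S).$$
The policy $\mu$ also minimizes this truncated cost from every state $i$ that it can reach before leaving $\hat S$. For these states,
$$J_\mu(i)\le J^*(i)+C\,\mathbb E_\mu^i[\alpha^{\tau_{\hat S}}].\tag{2}$$
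Using $\mu$ in the upper bound problem gives
$$\overline J_{\hat S}-\underline J_{\hat S}\le CR.\tag{3}$$

The *column generation algorithm* of [7] starts from $\hat S=\{i_0\}$. It adds a state of maximum reduced profit until the gap is small enough. A policy attaining $\overline J_{\hat S}$ is then optimal at $i_0$ up to the gap.

More generally, a *certifying method* inspects states one at a time and thereby learns their controls, costs, and transition probabilities. It may use randomization, but it must always return an interval of length at most $\varepsilon$ that contains $J^*(i_0)$, for every MDP with the parameters $c,d,\alpha,G$.

Finally, an MDP is *$\phi$-perturbed* if its transitions are fixed and the costs $g(a)$ are independent random variables on $[0,G]$ with densities at most $\phi$. For example, each cost may be a nominal value plus uniform noise of width $1/\phi$. We put $\Phi:=\phi C\ge1$ and write $\mathbf P$ and $\mathbf E$ for probability and expectation over the costs. Quantities such as $J^*$ and $\gamma$ refer to the costs actually drawn.

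## 3 The Structural Result

If the two linear programs are applied to a fixed policy $\nu$ and a set $K$, their values differ by exactly $Ce_\nu(K)$. This suggests the following benchmark.

**Definition 1 (Evaluation number).** *For $\varepsilon\ge0$, let $N_\varepsilon$ be the least size of a set $K\ni i_0$ for which some policy $\nu$ satisfies*
$$J_\nu(i_0)\le J^*(i_0)+\varepsilon\qquad\text{and}\qquad Ce_\nu(K)\le\varepsilon .$$

The set $K$ need not contain any evidence that $\nu$ is good.

**Theorem 1.** *Consider a $\phi$-perturbed MDP with at most $c$ controls per state and $d$ successors per control, and let $0<\eta<1$. With probability at least $1-\eta$, the following holds for all $\varepsilon\ge0$ and $0<\theta\le1$. The column generation algorithm reaches a gap of at most $\theta\varepsilon$ with*
$$|\hat S|=O\left(\Big(\frac{\Phi\,N_\varepsilon\log^2(2N_\varepsilon)}{\theta\,\eta}\Big)^{(1+\beta)^2}\right).$$

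Small margins do occur somewhere in a huge MDP, and the relevant states depend on the costs. We show that the best solution on $n$ states is nevertheless unlikely to contain a state of small margin. We then show that the pricing rule stays close to this solution.

Let $a=(i,u)$ be a pair with $|U(i)|\ge2$, and let $J^{-a}$ be the optimal value function after deleting $a$. The *threshold*
$$t_a:=J^{-a}(i)-\alpha\sum_jp_{ij}(u)J^{-a}(j)$$
does not depend on $g(a)$.

**Lemma 1.**

*(i) If $\gamma(i)\le\delta$, then at least two pairs $a$ at state $i$ satisfy $|g(a)-t_a|\le\delta/(1-\alpha)$.*

*(ii) Let $i_1,\dots,i_k$ be distinct states of a $\phi$-perturbed MDP. Conditionally on the costs at all other states,*
$$\mathbf P\big(\gamma(i_l)\le\delta_l\text{ for all }l\big)\le\prod_{l=1}^k c\phi\delta_l .$$

*Proof.* (i) Let $u\ne\mu^*(i)$ satisfy $\Delta(i,u)\le\delta$. For $a=(i,u)$ we have $J^{-a}=J^*$, so $g(a)-t_a=\Delta(i,u)\in[0,\delta]$.

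Now take $a=(i,\mu^*(i))$. Replacing $\mu^*(i)$ by $u$ and applying (1) shows that $f:=J^{-a}-J^*$ takes values in $[0,\delta/(1-\alpha)]$. The claim follows from
$$t_a-g(a)=f(i)-\alpha\sum_jp_{ij}(\mu^*(i))f(j).$$

(ii) Fix one control $u_l$ at each $i_l$; there are at most $c^k$ choices. It suffices to show that the event "$u_l\ne\mu^*(i_l)$ and $\Delta(i_l,u_l)\le\delta_l$ for all $l$" has probability at most $\prod_l\phi\delta_l$. We may assume that each $i_l$ has a further control. Delete all $k$ pairs, and let $J'$ be the resulting optimal value function. It does not depend on the $k$ deleted costs. On our event $J'=J^*$, so each $g(i_l,u_l)$ lies in an interval of length $\delta_l$ determined by $J'$. $\square$

**Definition 2 (Plan).** *A* plan *$\sigma$ consists of a set $K_\sigma\ni i_0$ and one pair for each of its states. Its* score *is*
$$f_\sigma:=\mathbb E_\sigma\sum_{t<\tau_{K_\sigma}}\alpha^tg(j_t,\sigma(j_t))+2C\,e_\sigma(K_\sigma).$$
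*By $\sigma_n$ we denote the plan of least score among those with at most $n$ states, with ties broken in a fixed order.*

The score depends only on the costs of the pairs in the plan. The factor $2$ ensures that a low score implies both a low cost and a low exit mass.

**Lemma 2.** *In a $\phi$-perturbed MDP,*
$$\mathbf P\big(\gamma(i)\le\delta\text{ for some }i\in K_{\sigma_n}\big)\le\frac{2cn\phi\delta}{1-\alpha}.$$

*Proof.* Let $a=(i,u)$ with $|U(i)|\ge2$. Let $\sigma^{-a}$ be the best plan with at most $n$ states that does not contain $a$, and let $E_a$ be the event that $i\in K_{\sigma^{-a}}$. Neither $E_a$ nor $t_a$ depends on $g(a)$.

We first note that $E_a$ implies $i\in K_{\sigma_n}$. This is clear if $\sigma_n$ contains $a$, and otherwise $\sigma^{-a}=\sigma_n$. Hence at most $cn$ of the events occur simultaneously, and $\sum_a\mathbf P(E_a)\le cn$.

Now suppose that $i\in K_{\sigma_n}$ and $\gamma(i)\le\delta$. One of the two pairs from Lemma 1(i), say $a$, is not in $\sigma_n$. Then $\sigma^{-a}=\sigma_n$, so $E_a$ occurs and $|g(a)-t_a|\le\delta/(1-\alpha)$. By independence, the probability that this happens for some $a$ is at most
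$$\sum_a\mathbf P(E_a)\,\frac{2\phi\delta}{1-\alpha}. \qquad\square$$

The next two lemmas hold for arbitrary costs.

**Lemma 3.** *If $\gamma(i)>\delta$ for all $i\in K$, then every policy $\nu$ satisfies*
$$|e_\nu(K)-e_{\mu^*}(K)|\le\frac{J_\nu(i_0)-J^*(i_0)}{\delta}.$$

*Proof.* Let $\tau'$ be the first stage before $\tau_K$ at which the two policies prescribe different controls, with $\tau'=\infty$ if there is none. Up to $\min(\tau',\tau_K)$ they generate the same process. Each exit mass is therefore the sum of the common term $\mathbb E_\nu[\alpha^{\tau_K};\tau'=\infty]$ and a term between $0$ and $\mathbb E_\nu[\alpha^{\tau'}]$. By (1), we have $\delta\,\mathbb E_\nu[\alpha^{\tau'}]\le J_\nu(i_0)-J^*(i_0)$. $\square$

**Lemma 4.** *Let $K\ni i_0$ have at most $n$ states, and let $\Lambda\ge1$. There is a set $K^+\supset K$ of size $O(n^{1+\beta}\Lambda^{\beta(1+\beta)})$ with the following property. In every iteration with $R>0$ and $e_\mu(K)\le\Lambda R$, all states of maximum reduced profit belong to $K^+$.*

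*Proof.* A trajectory that leaves $\hat S$ at a state outside $S(K,m)$ satisfies $\tau_{\hat S}\ge\tau_K+m$. In an iteration as described, we thus have for every $m\ge0$
$$\sum_{j\notin \hat S\cup S(K,m)}r(j)\le\alpha^me_\mu(K)\le\alpha^m\Lambda R.\tag{4}$$
Let $m_1$ be the least integer with $\alpha^{m_1}\Lambda\le1/2$. Then
$$|S(K,m_1)|\le n_1:=n(cd)^2(2\Lambda)^\beta .$$
By (4), the states in $S(K,m_1)$ carry at least half of the total reduced profit. Hence the maximum is at least $R/(2n_1)$.

Let $m_2$ be the least integer with $\alpha^{m_2}\Lambda<1/(2n_1)$. By (4) again, no state outside $K^+:=S(K,m_2)$ attains the maximum. Finally, $|K^+|\le n(cd)^2(2\Lambda n_1)^\beta$. $\square$

*Proof (Theorem 1).* For $n=2^k$, $k=0,1,\dots$, put
$$\delta_n:=\frac{(1-\alpha)\,\eta}{2cn\phi\,(k+1)(k+2)}\le C .$$
We have $\sum_k1/((k+1)(k+2))=1$. By Lemma 2, with probability at least $1-\eta$, all margins in $K_{\sigma_n}$ exceed $\delta_n$ for every such $n$. Assume this from now on.

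Given $\varepsilon$ and $\theta$, choose $n=2^k$ with $N_\varepsilon\le n<2N_\varepsilon$. Put $K:=K_{\sigma_n}$ and $\delta:=\delta_n$. The set and the policy in Definition 1 yield a plan of score at most $J^*(i_0)+3\varepsilon$, so $f_{\sigma_n}\le J^*(i_0)+3\varepsilon$.

Extend $\sigma_n$ to a policy $\nu$. Since $J_\nu\le C$ everywhere, we have $J_\nu(i_0)+Ce_\nu(K)\le f_{\sigma_n}$, and hence
$$\big(J_\nu(i_0)-J^*(i_0)\big)+Ce_\nu(K)\le3\varepsilon .$$
Lemma 3 and $\delta\le C$ now give $e_{\mu^*}(K)\le3\varepsilon/\delta$.

Consider an iteration in which the gap exceeds $\theta\varepsilon$. By (3), we have $CR>\theta\varepsilon\ge0$. By (2), the optimistic policy satisfies $J_\mu(i_0)-J^*(i_0)\le CR$. A second application of Lemma 3 yields
$$e_\mu(K)\le\frac{3\varepsilon}\delta+\frac{CR}\delta\le\Lambda R,\qquad \Lambda:=\frac{4C}{\theta\delta}=O\Big(\frac{\Phi\,n\log^2(2n)}{\theta\eta}\Big).$$
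Neither $K$ nor $\Lambda$ depends on the iteration. Hence all generated states lie in the set $K^+$ of Lemma 4. The bound follows from $(1+\beta)+\beta(1+\beta)=(1+\beta)^2$. $\square$

*Remark 1.* We do not claim that the degree $(1+\beta)^2$ is optimal. Section 6 shows that the degree in $\Phi$ is at least $\beta$ for every certifying method. Theorem 1 improves on the bound $O((C/\varepsilon)^\beta)$ of [7] when $N_\varepsilon$ is at most a sufficiently small power of $C/\varepsilon$. Section 5 treats instances in which good policies spread over many states.

## 4 Applications

All statements in this section hold simultaneously on the event of Theorem 1. We abbreviate
$$P(n):=\big(\Phi\,n\log^2(2n)/\eta\big)^{(1+\beta)^2}.$$

The first consequence compares column generation with all other certifying methods, including those tailored to the instance.

**Corollary 1.** *Let $0\le\varepsilon<C$. If some certifying method reaches accuracy $\varepsilon$ after inspecting $n$ states, then column generation does so with $O(P(n))$ states.*

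*Proof.* Let $K$ be the inspected set. Make all other states absorbing, once with stage cost $0$ and once with stage cost $G$. The method cannot distinguish these two MDPs from the given one. Hence $i_0\in K$, and the gap of $K$ is at most $\varepsilon$.

Let $\nu$ attain $\overline J_K$. Then $J_\nu(i_0)\le\overline J_K\le J^*(i_0)+\varepsilon$. Moreover, $\overline J_K-Ce_\nu(K)\ge\underline J_K$, so $Ce_\nu(K)\le\varepsilon$. Thus $N_\varepsilon\le n$. $\square$

The second consequence says that a narrow optimal policy suffices, however fast the MDP branches under the other controls.

**Corollary 2.**

*(i) If an optimal policy can reach only $n$ states from $i_0$, then column generation determines $J^*(i_0)$ exactly with $O(P(n))$ states.*

*(ii) If an optimal policy can reach at most $(t+1)^D$ states within $t$ stages for all $t$, then $O(P(H^D))$ states suffice for accuracy $0<\varepsilon<C$, where $H:=\lceil\log(C/\varepsilon)/\log(1/\alpha)\rceil$.*

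*Proof.* In (i) we have $N_0\le n$. In (ii), the states reachable within $H-1$ stages form a set of exit mass at most $\alpha^H\le\varepsilon/C$. $\square$

The bound in (ii) is polylogarithmic in $1/\varepsilon$. With $D=1$ it applies to every perturbed MDP with deterministic transitions.

We now turn to the task that motivated [7], the comparison of a given policy with the optimum.

**Corollary 3.** *Let $\nu$ be any policy, possibly depending on the costs, with loss $x:=J_\nu(i_0)-J^*(i_0)>0$. Let $n$ be the least size of a set $K\ni i_0$ with $Ce_\nu(K)\le x$. Apply column generation to the MDP and to its restriction to the controls of $\nu$. After $O(P(n))$ states in each run, the resulting lower and upper bounds on $x$ both lie in $[x/2,3x/2]$.*

*Proof.* We have $N_x\le n$. Theorem 1 with $\theta=1/4$ encloses $J^*(i_0)$ in an interval of length at most $x/4$.

In the restricted MDP the optimistic policy is $\nu$. As long as the gap exceeds $x/4$, inequality (3) gives $e_\nu(K)\le x/C<4R$. By Lemma 4, this lasts for $O(n^{1+\beta})$ iterations. Subtracting the two intervals gives an interval of length at most $x/2$ that contains $x$. $\square$

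Neither $x$ nor $n$ has to be known, because the pricing rule does not depend on the target accuracy.

## 5 Algorithmic Approach

In this section we change the pricing rule. *Nearest pricing* adds a state outside $\hat S$ that the optimistic policy can reach from $i_0$ in the fewest transitions. Such a state has positive reduced profit. Let $0<\varepsilon<C$, and let $H$ be the least integer with $C\alpha^H\le\varepsilon$.

**Theorem 2.** *Consider a $\phi$-perturbed MDP with at most $c$ controls per state and $d$ successors per control. Let $\hat S$ be the set generated by nearest pricing until the gap is at most $\varepsilon$. For every $\zeta>0$ the following bounds hold.*

*(i) Let $W$ be the largest number of states that one deterministic, possibly time-dependent policy started at $i_0$ can occupy with positive probability at a single stage $k<H$. Then*
$$\mathbf E|\hat S|=O\big(W\,\Phi^{\beta_c}(C/\varepsilon)^\zeta\big).$$

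*(ii) If $d\ge2$, then*
$$\mathbf E|\hat S|=O\big((C/\varepsilon)^{\beta_d}\,\Phi^{\beta_c+\zeta}\big).$$

For fixed $\Phi$, the order in (ii) is the one that [7] obtains for evaluating a fixed policy. For $c=d=4$ and $\alpha=0.7$, the parameters used there, the exponent of $1/\varepsilon$ drops from about $7.8$ to about $3.9$.

For the proof we enclose $\hat S$ in a set that is easier to analyze. Define the finite-horizon values by $J_0:=0$ and
$$Q_m(i,u):=g(i,u)+\alpha\sum_jp_{ij}(u)J_{m-1}(j),\qquad J_m(i):=\min_uQ_m(i,u).$$
They are nondecreasing in $m$, and they lie below $Q^*$ and $J^*$ by at most $C\alpha^m$.

**Definition 3 (Active path).** *A control $u\in U(i)$ is* $m$-active *if $Q_l(i,u)-J_l(i)\le2C\alpha^l$ for all $1\le l<m$. Consider a path of $k$ transitions of positive probability, together with their controls. It is* active *if, for each $l$, the control used when $l$ transitions remain is $l$-active. Let $T_h$ be the set of endpoints of active paths from $i_0$ of length at most $h$.*

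An $m$-active control is $l$-active for all $l\le m$. Prefixes of active paths are therefore active, and removing a cycle keeps a path active. In particular, a shortest active path to a state has distinct states. The error bounds on $Q_l$ and $J_l$ give three further facts.

- **(A1)** If $\Delta(i,u)\le C\alpha^m$, then $u$ is $m$-active. Indeed, $Q_l(i,u)-J_l(i)\le\Delta(i,u)+C\alpha^l$.
- **(A2)** A minimizer $u$ of $Q_m(i,\cdot)$ is $m$-active. Indeed, $Q_l(i,u)\le J_m(i)\le J_l(i)+C\alpha^l$ for $l<m$.
- **(A3)** If $u\ne\mu^*(i)$ is $m$-active, then $\gamma(i)\le\Delta(i,u)\le3C\alpha^{m-1}$. For $m\ge2$ use the defining inequality with $l=m-1$; for $m=1$ use $\Delta\le C$.

**Lemma 5.**

*(i) Nearest pricing generates only states in $T_{H-1}$.*

*(ii) The event $\{i\in T_h\}$ does not depend on the costs at $i$. The event $\{T_h=T\}$ depends only on the costs at states in $T$.*

*Proof.* (i) Let the selected state be the end of a shortest path under $\mu$ out of $\hat S$, of length $k$. Then $R\le\alpha^k$. Since the gap exceeds $\varepsilon$, inequality (3) gives $k<H$.

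From the state $i$ of the path at which $l$ transitions remain, $\mu$ needs at least $l$ transitions to leave $\hat S$. By (1) and (2), we have $\Delta(i,\mu(i))\le C\alpha^l$. The path is active by (A1).

(ii) Consider the following procedure $\mathrm{Eval}(i,m)$, which returns $J_m(i)$. For $m=0$ it returns $0$. Otherwise it reads the costs at $i$ and performs rounds $l=1,\dots,m$. In round $l$ it does the following:

1. It determines the $l$-active controls from the results of the earlier rounds.
2. It calls $\mathrm{Eval}(j,l-1)$ for all successors $j$ of these controls, in a fixed order.
3. It computes $Q_l(i,u)$ for these controls, and $J_l(i)$ as their minimum. This is correct by (A2).

The second argument decreases along every chain of calls. Hence each chain starting from $\mathrm{Eval}(i_0,h)$ follows an active path of length at most $h$. Conversely, every such path occurs as a chain. So $T_h$ is exactly the set of states on which the procedure is called. The procedure reads the costs at a state only after a call on that state, which proves both claims. $\square$

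Next we count active paths. Put $q_l:=\min\{1,3c\Phi\alpha^{l-1}\}$. For a set $D$ of positive integers, call a path *$D$-tied* if, for each $l\in D$, the state at which $l$ transitions remain has margin at most $3C\alpha^{l-1}$. By (A3), an active path that differs from $\mu^*$ exactly at the positions in $D$ is $D$-tied.

Take $L$ fixed paths, each with distinct states at the positions in $D$, and let $0<s\le1$. By Lemma 1(ii),
$$\mathbf P(\text{one of them is }D\text{-tied})\le\min\Big\{1,\;L\prod_{l\in D}q_l\Big\}\le L^s\prod_{l\in D}q_l^s.\tag{5}$$
This remains true if we condition on the costs in a set of states that the paths avoid at these positions.

Let $l_0$ be the number of indices with $q_l=1$. Then $c^{l_0}\le c(3c\Phi)^{\beta_c}$, and $q_l\le\alpha^{l-l_0-1}$ for $l>l_0$. Therefore
$$\Pi_s:=\sum_{D\text{ finite}}(c-1)^{|D|}\prod_{l\in D}q_l^s=\prod_{l\ge1}\big(1+(c-1)q_l^s\big)\le\kappa_s\Phi^{\beta_c},\tag{6}$$
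where $\kappa_s:=c(3c)^{\beta_c}\prod_{t\ge0}(1+c\alpha^{st})$ is finite and independent of $\Phi$.

**Lemma 6.** *Let $i\in T\subset S$. Let $Y_k(i,T)$ be the number of active paths of length $k\ge1$ from $i$ whose later states are distinct and outside $T$. For $p\ge1$ and $0<s\le1/p$, conditionally on the costs in $T$,*
$$\big(\mathbf E\,Y_k(i,T)^p\big)^{1/p}\le Z\,d^kc^{sk},\qquad Z:=c\,\Pi_s .$$

*Proof.* Number the successors of each pair. A path then has a sequence $\omega\in\{1,\dots,d\}^k$ of successor numbers. It also has a set $D\subset\{1,\dots,k-1\}$ of positions, other than the first, at which it differs from $\mu^*$.

Given the costs, at most $c(c-1)^{|D|}$ paths have data $(\omega,D)$. If one of them is counted by $Y_k(i,T)$, then the following event $E_{\omega,D}$ occurs: among the at most $c^k$ paths from $i$ with successor numbers $\omega$ and with distinct later states outside $T$, one is $D$-tied. Minkowski's inequality bounds the left-hand side by
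$$\sum_{\omega,D}c(c-1)^{|D|}\,\mathbf P(E_{\omega,D})^{1/p}.$$
Now use $\mathbf P(E_{\omega,D})^{1/p}\le\mathbf P(E_{\omega,D})^s$, the first inequality in (5), and (6). $\square$

*Proof (Theorem 2).* By Lemma 5(i), it suffices to bound $M_h:=\mathbf E|T_h|$ for $h=H-1$. Note that $\alpha^{H-1}>\varepsilon/C$.

(i) Every state of $T_{H-1}$ ends an active path with distinct states, of some length $k<H$. Let $D\subset\{1,\dots,k\}$ be the set of positions at which it differs from $\mu^*$. For each position in $D$, record which of the at most $c-1$ other controls it uses.

All paths with the same such data follow one time-dependent policy, so they have at most $W$ endpoints. By (5) with $L=(cd)^k$, the probability that there is an active one with distinct states is at most $(cd)^{sk}\prod_{l\in D}q_l^s$. Hence
$$M_{H-1}\le H\,W\,(cd)^{s(H-1)}\,\Pi_s\le H\,W\,(C/\varepsilon)^{s\beta}\kappa_s\Phi^{\beta_c}.$$
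It remains to choose $s\le\zeta/(2\beta)$.

(ii) Fix $p\ge2$ and put
$$\rho:=\max\{d^{-1/p},\alpha^{1-1/p}\}<1,\qquad B:=\frac{3c^2\Phi}{1-\alpha}.$$
Choose $s\le1/p$ with $c^s\le\rho^{-1/2}$, and let $Z$ be as in Lemma 6. Let $m\ge2$ be the least integer with $mZB\rho^{m/2}\le1/3$, and put
$$X:=(6mZc^{sm})^{p/(p-1)}.$$
We prove $M_h\le Xd^h$ by induction on $h$.

For $h<m$, Lemma 6 with $T=\{i_0\}$ gives $M_h\le1+hZd^hc^{sh}\le Xd^h$. So let $h\ge m$.

*Step 1.* Let $A_k$ be the set of states on which $\mathrm{Eval}(i_0,h)$ makes a call with second argument at least $k$, including the initial call. Put $a_k:=\mathbf E|A_k|$. Then $A_h=\{i_0\}$ and $A_k\subset T_{h-k}$.

For $k<h$, every state of $A_k$ other than $i_0$ is a successor of a $(k+1)$-active control at a state of $A_{k+1}$. By (A3), a state has two such controls only if its margin is at most $3C\alpha^k$. By Lemmas 1(ii) and 5(ii), the expected number of states with such a margin in $T_{h-k-1}$ is at most $3c\Phi\alpha^kM_{h-k-1}$. The induction hypothesis gives
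$$a_k\le1+d\,a_{k+1}+3c^2\Phi\alpha^kXd^{h-k}.$$
Dividing by $d^{h-k}$, summing, and using $d\ge2$, we obtain
$$a_k\le d^{h-k}\big(2+BX\alpha^k\big).\tag{7}$$

*Step 2.* Put $T:=T_{h-m}$. For $j\in T_h\setminus T$, take a shortest active path to $j$. Its states are distinct, and those reached within its first $h-m$ transitions lie in $T$. Let $i$ be its last state in $T$, and let $k$ be the number of transitions after $i$. Then $1\le k\le m$ and $i\in A_k$, and the rest of the path is counted by $Y_k(i,T)$. Thus
$$|T_h|\le|T|+\sum_{k=1}^m\ \sum_{i\in T\cap A_k}Y_k(i,T).$$
By Lemma 5(ii), conditioning on $T$ and its costs leaves the distribution of the other costs unchanged. Hölder's inequality, applied jointly to the expectation and the sum over $i$, and Lemma 6 yield
$$\mathbf E\sum_{i\in T\cap A_k}Y_k(i,T)\le a_k^{1-1/p}\Big(\mathbf E\sum_{i\in T}Y_k(i,T)^p\Big)^{1/p}\le a_k^{1-1/p}M_{h-m}^{1/p}\,Zd^kc^{sk}.$$

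*Step 3.* We insert (7) and $M_{h-m}\le Xd^{h-m}$. Since $B\ge1$,
$$\begin{aligned}
\frac{M_h}{d^h}&\le Xd^{-m}+Zc^{sm}\sum_{k=1}^md^{-(m-k)/p}\,X^{1/p}\big(2+BX^{1-1/p}\alpha^{k(1-1/p)}\big)\\
&\le Xd^{-m}+2mZc^{sm}X^{1/p}+mZB\,c^{sm}\rho^mX .
\end{aligned}$$
By the choice of $s$, $m$, and $X$, each of the three terms is at most $X/3$. This completes the induction.

It remains to estimate $X$. By (6), we have $m\le\kappa'_p\log\Phi+\kappa''_{p,s}$, where the constants are independent of $\Phi$ and $\kappa'_p$ is also independent of $s$. Up to a factor independent of $\Phi$, therefore,
$$X\le\big(\Phi^{\beta_c+s\kappa'_p\log c}\log(2\Phi)\big)^{p/(p-1)}.$$
Choosing first $p$ large and then $s$ small gives $X=O(\Phi^{\beta_c+\zeta})$. Finally, $d^{H-1}\le(C/\varepsilon)^{\beta_d}$. $\square$

*Remark 2.* We do not know whether pricing by maximum reduced profit also satisfies Theorem 2.

## 6 Lower Bounds

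The following bounds apply to all certifying methods. They use a variant of the tree in [7, Remark 2].

**Theorem 3.** *Let $c\ge2$, $d\ge1$, and $0<\alpha<1$ be fixed.*

*(i) For every $n$ there are $\varepsilon>0$ and an MDP with $N_\varepsilon=1$ on which every certifying method inspects at least $n$ states.*

*(ii) For $\phi\ge16/(\alpha G)$ and $0\le\varepsilon\le1/\phi$, there is a $\phi$-perturbed MDP with $N_\varepsilon=1$ on which every certifying method inspects $\Omega(\Phi^\beta)$ states, for all outcomes of the costs.*

*(iii) For $\phi\ge16/(\alpha G)$ and $0<\varepsilon\le1/\phi$, there is a $\phi$-perturbed MDP on which every certifying method inspects $\Omega\big((C/\varepsilon)^{\beta_d}\Phi^{\beta_c}\big)$ states, for all outcomes of the costs.*

*Proof.* Let $b,h\ge0$ be integers, and let $w\ge0$ and $\varepsilon$ satisfy
$$w\le\alpha^{h+1}G/16,\qquad\varepsilon<\alpha^{b+h+1}C/8.\tag{8}$$
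The MDP starts with a complete $d$-ary tree of depth $b$. Its inner states have one control with uniform transitions. Its leaves are called *gates* and have two controls:

- *Stay* is a loop.
- *Enter* leads to the root of a separate tree of depth $h$. Each inner state of that tree has $c$ controls, and each control leads to $d$ new states with equal probability. The states at depth $h$ are absorbing; we call them *bottom states*.

The cost of staying lies in $[G/2-w,G/2]$, and all other costs lie in $[G/2,G/2+w]$. Staying is optimal, so each gate has value at least $(G/2-w)/(1-\alpha)$.

There are $L=d^b(cd)^h$ bottom states. Suppose that a run inspects fewer than $L/2$ of them, and set the costs of the others to $0$. The run is unchanged.

In the new MDP, enter at the gate and then choose controls uniformly at random. This reaches a uniformly distributed bottom state at stage $b+h+1$. The expected discounted cost from stage $b$ on is at most
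$$\frac{\alpha^b}{1-\alpha}\Big(\frac G2+w-\frac{\alpha^{h+1}G}4\Big).$$
The costs before stage $b$ are the same in both MDPs. By (8), the optimal value has dropped by at least
$$\frac{\alpha^b}{1-\alpha}\Big(\frac{\alpha^{h+1}G}4-2w\Big)\ge\frac{\alpha^{b+h+1}C}8>\varepsilon .$$
The returned interval cannot contain both values. Hence every run inspects at least $L/2$ states.

For $b=0$, the initial state is a gate and $N_\varepsilon=1$. Taking $w=0$ and $h$ large proves (i).

For (ii) and (iii), draw the costs uniformly with $w=1/\phi$. Take the largest $h$ allowed by the first condition in (8), so that $\alpha^{-h}=\Omega(\Phi)$. Since $\varepsilon\le w$, the second condition holds for $b=0$. This choice gives $L=\Omega(\Phi^\beta)$ and proves (ii). Taking instead the largest admissible $b$ gives $L=d^{b+h}c^h=\Omega\big((C/\varepsilon)^{\beta_d}\Phi^{\beta_c}\big)$, which proves (iii). $\square$

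*Remark 3.* Corollary 1 also needs the perturbation. Take a binary decision tree of depth $h$ with deterministic transitions and zero costs at inner states. Its leaves are absorbing with cost $G$, except for one uniformly random leaf with cost $0$. The $h+1$ states on the path to that leaf have gap $0$. For $\varepsilon<\alpha^hC$, however, a certifying method must inspect this leaf, since otherwise the optimal value could be $\alpha^hC$. It therefore inspects at least $2^{h-1}$ states on average.
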